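\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\RD}{\mathfrak{RD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Averaging Reduces Overfitting: The Minimax Population Risk\\ of Distributed Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the aggregate of $K$ locally trained models can overfit. Each client minimizes the empirical risk of a convex Lipschitz loss in dimension $d$ on its own $n$ samples. Let $p=\min\{1,d/(nK)\}$. Empirical risk minimization on the pooled data is known to have worst-case excess population risk about $1/\sqrt{nK}+p$. We show that, up to one logarithmic factor, the worst-case excess risk of the averaged model is
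\[
\frac1{\sqrt n}+\min\Big\{p,\sqrt{p/K}\Big\},
\]
and that no other aggregation rule does better. For smooth losses the second term becomes $p/K$. Distributed training therefore has a polynomially smaller worst-case \emph{population risk} than centralized training in high dimension. With $N\ge d$ samples split over $\sqrt d$ clients, the rate is $d^{1/4}/\sqrt N$, against $d/N$ for the pooled minimizer. The upper bound holds with high probability and for arbitrary approximate minimizers. It follows from a bound in terms of the rate-distortion function of the averaged model.
\end{abstract}

\section{Introduction}

A model that fits its training data as well as possible may still predict poorly, even when the loss is convex. For convex Lipschitz losses on the Euclidean ball, regularized methods learn from $N$ samples at the rate $1/\sqrt N$ in any dimension, while an empirical risk minimizer (ERM) can fail \citep{SSSS09}. The worst-case excess risk of ERM contains an additional \emph{overfitting term} of order $\min\{1,d/N\}$, where $d$ is the dimension \citep{Feldman16,CLY24}. The same term appears for full-batch gradient descent \citep{Livni24}, and for $d$ of order $N$ the failure can occur even when the minimizer is unique \citep{BurlaLivni26}.

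A separate line of work suggests that distributing the training may itself reduce overfitting. Following \citep{Yagli20,Barnes22}, Sefidgaran, Chor and Zaidi \citep{SCZ22} studied $K$ clients with $n$ samples each whose models are averaged. Their rate-distortion bounds use the fact that one client moves the average by only $\mathcal O(1/K)$. For support vector machines, the resulting bound on the generalization error is smaller than its centralized counterpart by nearly $\sqrt K$. Extensions to several rounds and to heterogeneous data appear in \citep{SCZW24,Kavian25}. These bounds concern the gap between the training and test losses of the averaged model. As pointed out in \citep[Section~6]{SCZ22}, averaging can also raise the training loss, and the effect of this \emph{bias term} was left open. The bounds therefore do not say whether the averaged model predicts better.

Classical analyses of one-shot averaging do bound the population risk, but under curvature and smoothness conditions for which the pooled ERM is the benchmark \citep{ZDW13,RN16}. Averaging cannot remove the bias of the local minimizers \citep{SSZ14}, although data splitting can help in overparameterized least squares \citep{Muecke22}. For general convex losses, the available tools give an excess risk of order $1/\sqrt n+\min\{d/n,1/\sqrt K\}$, up to a logarithm. The first entry of the minimum follows from \citep{CLY24} and Jensen's inequality. The second follows from a short argument, recalled in Section~\ref{sec:tail}, that is akin to the stability of bagging in Hilbert spaces \citep{SBW24} and to recent analyses of bagged robust classifiers \citep{Montasser26,HS26}. This bound can be worse than the centralized overfitting term by a factor of $K$.

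In this work we find the correct rate. Up to one logarithmic factor, the worst-case excess population risk of the average of $K$ local ERMs is
\begin{equation}\label{eq:law}
\frac1{\sqrt n}+\min\left\{\frac{d}{nK},\ \sqrt{\frac{d}{nK^2}},\ \frac1{\sqrt K}\right\}.
\end{equation}
For $d\le n$, the average overfits no more than a model trained on all $nK$ samples. For $n\le d\le nK$, every local model may be useless, yet the average overfits \emph{less} than the centralized model, by a factor of $\sqrt{d/n}$. Here the scaling $1/\sqrt{nK^2}$ that \citep{SCZ22} obtained for the generalization error turns out to govern the population risk. For $d\ge nK$, the centralized model may be useless too, and the average still learns. We also determine the dependence on the smoothness of the loss. Finally, we prove matching lower bounds that hold for \emph{every} aggregation rule, so plain averaging is minimax optimal up to the same logarithm.

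\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$, $x_{1:K}=(x_1,\dots,x_K)$, $x_+=\max\{x,0\}$ and $[x]_t=\min\{x_+,t\}$. The norm $\|\cdot\|$ is Euclidean. The Kullback--Leibler divergence $D_{KL}$ and the mutual information $I$ are in nats. A function is $\beta$-\emph{smooth} if its gradient is $\beta$-Lipschitz. The letters $c,C$ denote positive universal constants.

\section{Preliminaries and problem setup}

Let $\cW$ be a compact convex subset of the unit ball of $\R^d$, and let $\mu$ be an unknown distribution on a data space $\mathcal Z$. Throughout, the loss $\ell\colon\mathcal Z\times\R^d\to\R$ is integrable in $z$, and every $\ell(z,\cdot)$ is convex, $1$-Lipschitz and $\beta$-smooth. Here $\beta\in(0,\infty]$, and $\beta=\infty$ means that no smoothness is assumed. The population risk, the empirical risk on a dataset $s$, and the \emph{excess risk} are
\[
\cL(w)=\E_{Z\sim\mu}[\ell(Z,w)],\qquad
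\hat\cL(s,w)=\frac1{|s|}\sum_{z\in s}\ell(z,w),\qquad
\cE(w)=\cL(w)-\min_{\cW}\cL .
\]
An ERM is an algorithm that returns a minimizer of $\hat\cL(s,\cdot)$ over $\cW$. The following centralized result is our point of comparison. It is not used in the proofs.

\begin{theorem}[\citep{Feldman16,CLY24}]\label{th:central}
For $\beta=\infty$, the worst-case excess risk of an ERM trained on $N$ i.i.d.\ samples is of order $1/\sqrt N+\min\{1,d/N\}$, up to a logarithmic factor.
\end{theorem}

\paragraph{Problem setup.} We use the homogeneous one-round model of \citep{SCZ22}. Client $i\in[K]$ holds $S_i=(Z_{i,1},\dots,Z_{i,n})\sim\mu^{\otimes n}$ and computes $W_i\in\cW$. The local algorithms may be randomized and may differ between clients. The pairs $(S_i,W_i)$ are independent, and $P$ denotes their joint law. The averaged model and the mean local optimization error are
\[
\Wb=\frac1K\sum_{i\in[K]}W_i,\qquad
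\eta=\frac1K\sum_{i\in[K]}\Big(\hat\cL(S_i,W_i)-\min_{w\in\cW}\hat\cL(S_i,w)\Big).
\]
Thus $\eta=0$ for ERMs. Our results are stated through the function
\begin{equation}\label{eq:Psi}
\Psi(R)=\min\Big\{p,\ \sqrt{\frac pK},\ \frac{\beta p}K\Big\},\qquad p=\min\Big\{1,\frac R{nK}\Big\},\qquad R\in[0,\infty],
\end{equation}
where the last entry is omitted if $\beta=\infty$. It is continuous and nondecreasing, it is at most $1/\sqrt K$, and $\Psi(aR)\le a\Psi(R)$ for $a\ge1$. For $\beta=\infty$, the minimum in \eqref{eq:law} equals $\Psi(d)$.

\begin{remark}
In \citep{SCZ22}, $\cL(\Wb)$ is split into the mean local empirical risk, the generalization error and the bias term. For ERMs, the expectation of the first is within $2/\sqrt n$ of $\min_{\cW}\cL$, by \eqref{eq:identity} below. So $\E[\cE(\Wb)]$ is, to within $2/\sqrt n$, the expected sum of the generalization error and the bias term.
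\end{remark}

\section{Information-theoretic bounds on the population risk}

This section bounds the excess risk of $\Wb$ for arbitrary local algorithms. The complexity measure is the rate-distortion function of the averaged model. For a distribution $Q$ on $\cW$ and $\epsilon\ge0$, let
\[
\RD(Q,\epsilon)=\inf_{P_{\hat W|\Wb}}I(\Wb;\hat W)\qquad\text{s.t.}\qquad\|\hat W-\Wb\|\le\epsilon\ \text{ almost surely},
\]
where $\Wb\sim Q$ and $\hat W$ takes values in $\R^d$.

\subsection{Tail bound}\label{sec:tail}

Two simple approaches are available. The first is Jensen's inequality, $\cE(\Wb)\le\frac1K\sum_i\cE(W_i)$, which gains nothing from $K$. The second compares $\Wb$ with its mean. Suppose that all clients use the same ERM, let $m=\E[W_1]$, and let $\hat g$ be the average over $S_1$ of subgradients of the loss at $m$. By convexity,
\[
\cL(m)-\E[\hat\cL(S_1,W_1)]\le\E\ip{\hat g}{m-W_1}=\E\ip{\E\hat g-\hat g}{W_1}\le1/\sqrt n .
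\]
Since $\E\|\Wb-m\|\le1/\sqrt K$, this gives $\E[\cE(\Wb)]\le1/\sqrt n+1/\sqrt K$. This argument treats the whole fluctuation of $\Wb$ as harmful, and so it misses the first two regimes of \eqref{eq:law}.

We work instead with the \emph{tangent plane} of the smoothed loss at a compressed version $\hat W$ of $\Wb$. Since the plane is affine, its value at $\Wb$ is the average of its values at the local models. Once $\hat W$ is fixed, these values form a class of linear predictors, which generalizes in any dimension. Overfitting can therefore enter only through the dependence of the plane on $S_i$. That dependence is small for two reasons. The $K$ independent datasets share the information in $\hat W$, so each accounts for a $1/K$ fraction of it on average. In addition, client $i$ moves the point of tangency by only $\mathcal O(1/K)$, as in \citep{SCZ22}. A clipping argument makes these two gains multiply.

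\begin{theorem}\label{th:tail}
For any local algorithms, any $\epsilon\in[0,1/K]$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\Wb)\le4\eta+\frac{32}{\sqrt n}+96\,\Psi\big(R(\delta,\epsilon)\big)+6\epsilon+12\sqrt{\frac{\log(1/\delta)}{nK}}+\frac{96\log(1/\delta)}n ,
\]
where $R(\delta,\epsilon)=\sup\{\RD(Q,\epsilon)\colon D_{KL}(Q\|P_{\Wb})\le\log(1/\delta)\}$.
\end{theorem}

The proof is in Appendix~\ref{sec:prUpper}. The supremum over distributions near $P_{\Wb}$ follows \citep{SGRS22,SCZ22}. Taking $\epsilon=0$ and using $\Psi\le1/\sqrt K$ gives a bound without any complexity term. Even in that bound, $1/\sqrt K$ is not multiplied by a function of $\delta$.

\subsection{In expectation bound}

In expectation, only the true distribution of $\Wb$ matters.

\begin{theorem}\label{th:exp}
For any local algorithms and any $\epsilon\in[0,1/K]$,
\[
\E[\cE(\Wb)]\le4\,\E[\eta]+\frac{32}{\sqrt n}+96\,\Psi\big(\RD(P_{\Wb},\epsilon)\big)+6\epsilon .
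\]
\end{theorem}

This is also proved in Appendix~\ref{sec:prUpper}. Both theorems charge for describing the single vector $\Wb$, and not for describing the $K$ local models.

\section{Distributed empirical risk minimization}

We now ask what any server can achieve from $K$ local minimizers. Define
\[
\mathcal M(n,K,d,\beta)=\sup_{\cW,\mathcal Z,\ell,\mathcal A}\ \inf_{\phi}\ \sup_{\mu}\ \E\big[\cE(\phi(W_{1:K}))\big].
\]
Here $\mathcal A$ is an ERM used by all clients, and $\phi\colon\cW^K\to\cW$ is an arbitrary, possibly randomized, aggregation rule. Thus the server knows the domain, the loss and the local algorithm, and it receives the models with infinite precision.

\begin{theorem}\label{th:minimax}
Let $n,K\ge1$, $d\ge2$ and $\beta\in(0,\infty]$.
\begin{itemize}[leftmargin=*]
\item[i)] For any local algorithms,
\[
\E[\cE(\Wb)]\le4\,\E[\eta]+C\Big(\frac1{\sqrt n}+\Psi\big(d\log(3n)\big)\Big),
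\]
and with probability at least $1-\delta$,
\[
\cE(\Wb)\le4\eta+C\Big(\frac1{\sqrt n}+\Psi\big(d\log(3n)\big)+\sqrt{\frac{\log(1/\delta)}{nK}}+\frac{\log(1/\delta)}n\Big).
\]
\item[ii)] No aggregation rule improves on this by more than the logarithm:
\[
c\Big(\frac1{\sqrt n}+\Psi(d)\Big)\le\mathcal M(n,K,d,\beta)\le C\Big(\frac1{\sqrt n}+\Psi\big(d\log(3n)\big)\Big).
\]
\end{itemize}
\end{theorem}

The theorem is proved in Appendix~\ref{sec:prMinimax}. The two sides of part ii) agree up to a constant when $d\ge nK$. The case $K=1$, $\beta=\infty$ recovers Theorem~\ref{th:central}.

The lower bound uses two constructions. In the first, three distributions with different optimal models induce exactly the same law of the local ERM. This extends to all aggregation rules the limitation that \citep{SSZ14} found for averaging. The second starts from a randomly masked codebook, in the spirit of \citep{Feldman16}, and hides the center of the codebook from the server. A separating hyperplane built from the $K$ received models then bounds the loss of any output from below.

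Theorem~\ref{th:minimax} also tells us how to split a fixed amount of data.

\begin{corollary}\label{cor:split}
Fix the total number $N$ of samples, let $d\ge2$, and put $D=\min\{d,N\}$. Up to a factor $\mathcal O(\log(3N))$, the worst-case expected excess risks of the pooled ERM and of the average of local ERMs are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & pooled ERM & average, with the best $K$ & order of the best $K$\\
\midrule
$\beta=\infty$ & $\dfrac1{\sqrt N}+\dfrac DN$ & $\dfrac1{\sqrt N}+\min\Big\{\dfrac DN,\dfrac{D^{1/4}}{\sqrt N}\Big\}$ & $\sqrt D$ if $D>N^{2/3}$, else $1$\\[3ex]
$\beta=1$ & $\dfrac1{\sqrt N}+\dfrac DN$ & $\dfrac1{\sqrt N}+\dfrac{D^{1/3}}{N^{2/3}}$ & $\max\{1,(D^2/N)^{1/3}\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The proof is in Appendix~\ref{sec:prSplit}. Splitting helps once $d$ exceeds $N^{2/3}$. For smooth losses it helps once $d$ exceeds $\sqrt N$, which is the whole range in which the pooled ERM is suboptimal.

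\begin{remark}
The advantage also occurs on a single problem, without any choice among tied minimizers. On the instance of \citep{BurlaLivni26}, with $d=6N$, the pooled minimizer is unique and has constant excess risk with probability at least $1/2$. By Theorem~\ref{th:minimax}, the average of $\sqrt N$ local minimizers computed from the same data has expected excess risk $\mathcal O(N^{-1/4})$.
\end{remark}

\begin{remark}
Part i) needs only a bound on the optimization error. For example, projected subgradient descent with $T$ steps, step size $2/\sqrt T$ and iterate averaging has $\eta\le2/\sqrt T$. Averaging local runs of it thus satisfies the upper bound for every $T\ge n$, whereas a centralized run can overfit as much as the worst ERM \citep{Livni24}. Our comparison is between distributed and centralized \emph{empirical risk minimization}. A learner that pools the data and regularizes suitably attains the better rate $1/\sqrt N$ \citep{SSSS09}.
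\end{remark}

\section{Concluding remarks}

For convex losses, the benefit of distribution suggested by \citep{SCZ22} survives the bias term. Distribution raises the statistical term from $1/\sqrt{nK}$ to $1/\sqrt n$ and lowers the overfitting term from $p$ to $\min\{p,\sqrt{p/K}\}$, or to $p/K$ for smooth losses. No aggregation rule achieves a substantially better trade-off. Several questions remain open: (i) whether the logarithm in Theorem~\ref{th:minimax} is needed, (ii) whether the lower bound $\Psi(d)$, whose proof uses ties among minimizers, holds for unique minimizers, and (iii) how the rate changes with heterogeneous clients or several rounds.

\clearpage
\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

\begin{itemize}
\item Appendix~\ref{sec:background} states the known results used in the proofs.
\item Appendix~\ref{sec:proofs} proves the theorems and the corollary, and then the lemmas on which they rest.
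\end{itemize}

\section{Background}\label{sec:background}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:DV} \emph{Change of measure} \citep{BLM13}. For bounded $U$ and $\theta>0$, we have $\theta\,\E_Q[U]\le D_{KL}(Q\|P)+\log\E_P[e^{\theta U}]$. If $P=\bigotimes_iP_i$ and $Q$ has marginals $Q_i$, then $\sum_iD_{KL}(Q_i\|P_i)\le D_{KL}(Q\|P)$.

\item\label{F:BD} \emph{Bounded differences} \citep{BLM13}. If $U$ is a function of $m$ independent variables, and changing one of them changes $U$ by at most $a$, then $\log\E[e^{\theta(U-\E U)}]\le\theta^2ma^2/8$.

\item\label{F:sub} \emph{First-order optimality} \citep{Bertsekas73,CLY24}. If $w^*$ minimizes $\cL$ over $\cW$, there is a measurable choice $g(z)\in\partial\ell(z,w^*)$ such that $\bar g=\E[g(Z)]$ satisfies $\ip{\bar g}{w-w^*}\ge0$ for all $w\in\cW$.

\item\label{F:Moreau} \emph{Moreau envelope} \citep{Beck17}. If $f$ is convex and $1$-Lipschitz on $\R^d$ and $\lambda>0$, then $f_\lambda(x)=\min_y\{f(y)+\frac\lambda2\|x-y\|^2\}$ is convex, $1$-Lipschitz and $\lambda$-smooth, and $f-\frac1{2\lambda}\le f_\lambda\le f$.

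\item\label{F:Wills} \emph{Gaussian processes.} For bounded $A\subset\R^n$ and $\gamma\sim\mathcal N(0,\mathrm I_n)$, the inequality of \citep{Vitale96} states that
\[
\E\exp\Big(\sup_{a\in A}\big\{\ip\gamma a-\tfrac12\|a\|^2\big\}\Big)\le\exp\Big(\E\sup_{a\in A}\ip\gamma a\Big).
\]
By the Sudakov--Fernique inequality, if two centered Gaussian processes satisfy $\E(X_w-X_{w'})^2\le\E(Y_w-Y_{w'})^2$ for all $w,w'$, then $\E\sup_wX_w\le\E\sup_wY_w$.

\item\label{F:DS} \emph{Gaussian matrices} \citep{DS01}. Let a $d\times K$ matrix, $K\le d$, have i.i.d.\ $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-ds^2/2}$, all its singular values are within $\sqrt{K/d}+s$ of $1$. Also, $y\sim\mathcal N(0,\mathrm I_d/d)$ satisfies $\mathbb P(\|y\|>3)\le e^{-2d}$.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{th:tail} and \ref{th:exp}}\label{sec:prUpper}

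\begin{proof}
Let $Q$ be any law of $(S_{1:K},W_{1:K})$ with $D_{KL}(Q\|P)\le\kappa<\infty$. Let $\hat W$ be generated from $\Wb$ by a Markov kernel with $\|\hat W-\Wb\|\le\epsilon\le1/K$ almost surely under $Q$, and put $R=I_Q(\Wb;\hat W)$. We will show that
\begin{equation}\label{eq:key}
\E_Q\big[\cE(\Wb)-4\eta\big]\le\frac{32}{\sqrt n}+96\,\Psi(R)+6\epsilon+12\sqrt{\frac\kappa{nK}}+\frac{96\kappa}n .
\end{equation}
Since $\Psi$ is continuous, $R$ may then be replaced by its infimum $\RD(Q_{\Wb},\epsilon)$.

Theorem~\ref{th:exp} is the case $Q=P$, $\kappa=0$. For Theorem~\ref{th:tail}, suppose that its inequality fails on an event $E$ with $P(E)>\delta$. Then $Q=P(\cdot\,|E)$ satisfies $D_{KL}(Q\|P)=\log(1/P(E))\le\log(1/\delta)$, so $\RD(Q_{\Wb},\epsilon)\le R(\delta,\epsilon)$. The inequality fails $Q$-almost surely, which contradicts \eqref{eq:key} with $\kappa=\log(1/\delta)$. It remains to prove \eqref{eq:key}.

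\paragraph{Step 1: a nonnegative loss.} The next lemma, proved in Appendix~\ref{sec:prNonneg}, is a form of the Bregman divergence argument of \citep{CLY24}.

\begin{lemma}\label{lem:nonneg}
There are a function $f\colon\mathcal Z\times\R^d\to\R$ and a function $G$ of $S_{1:K}$ with the following properties. Each $f(z,\cdot)$ is convex, $1$-Lipschitz and $\beta$-smooth, and takes values in $[0,2]$ on $\cW$. Moreover,
\[
\cE(w)=3\,\E_{Z\sim\mu}[f(Z,w)],\qquad
\frac3{nK}\sum_{i,j}f(Z_{i,j},W_i)\le\eta+2G,\qquad
\E_Q[G]\le\frac1{\sqrt n}+\sqrt{\frac{2\kappa}{nK}} .
\]
\end{lemma}

\paragraph{Step 2: tangent planes.} Fix $\lambda\in(0,\infty)$. If $\lambda\ge\beta$, let $\tilde f=f$ and $\omega=0$. Otherwise let $\tilde f(z,\cdot)$ be the envelope of $f(z,\cdot)$ from \ref{F:Moreau}, and let $\omega=1/(2\lambda)$. In both cases $\tilde f(z,\cdot)$ is convex, $1$-Lipschitz and $\lambda$-smooth, and $f-\omega\le\tilde f\le f$. Its tangent plane at $x$ is
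\[
a_x(z,w)=\tilde f(z,x)+\ip{\nabla\tilde f(z,x)}{w-x}\le f(z,w).
\]
Since the plane is affine in $w$ and $\tilde f$ is $1$-Lipschitz,
\begin{equation}\label{eq:affine}
f(z,\Wb)\le\omega+2\epsilon+a_{\hat W}(z,\Wb)=\omega+2\epsilon+\frac1K\sum_{i\in[K]}a_{\hat W}(z,W_i).
\end{equation}
For any $x,x'$, convexity gives $a_x(z,x')\le\tilde f(z,x')=a_{x'}(z,x')$. Hence
\[
a_x(z,w)-a_{x'}(z,w)\le\ip{\nabla\tilde f(z,x)-\nabla\tilde f(z,x')}{w-x'}\le\lambda\|x-x'\|\,\|w-x'\| .
\]
Let $U_i=\Wb-W_i/K$, which depends only on the other clients. We have $\|\hat W-U_i\|\le2/K$ and $\|W_i-U_i\|\le2$. Therefore $a_{\hat W}(z,W_i)\le a_{U_i}(z,W_i)+4\lambda/K$. With $t=\min\{2,4\lambda/K\}$, this yields
\begin{equation}\label{eq:clip}
a_{\hat W}(z,W_i)\le\big[a_{\hat W}(z,W_i)\big]_t+\big[a_{U_i}(z,W_i)\big]_2 .
\end{equation}
Indeed, both planes are at most $f(z,W_i)\le2$ at $W_i$. If the left side is at most $t$, the first term suffices. Otherwise $t=4\lambda/K$, and the excess over $t$ is at most $a_{U_i}(z,W_i)$.

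For $x\in\R^d$, $\tau>0$ and $s=(z_1,\dots,z_n)$, define
\[
\Gamma_{x,\tau}(s)=\sup_{w\in\cW}\Big\{\E_{Z\sim\mu}\big[a_x(Z,w)\big]_\tau-\frac2n\sum_{j\in[n]}\big[a_x(z_j,w)\big]_\tau\Big\}\ \le\ \tau .
\]
Since $f\ge0$ on $\cW$, we have $[a_x(z,w)]_\tau\le f(z,w)$ for $w\in\cW$. Substituting \eqref{eq:clip} in \eqref{eq:affine} and integrating over $z\sim\mu$ gives
\begin{equation}\label{eq:decomp}
\frac{\cE(\Wb)}3\le\omega+2\epsilon+\frac4{nK}\sum_{i,j}f(Z_{i,j},W_i)+\frac1K\sum_{i\in[K]}\Big(\Gamma_{\hat W,t}(S_i)+\Gamma_{U_i,2}(S_i)\Big).
\end{equation}

\paragraph{Step 3: the dependence of the planes on the data.} The following lemma is proved in Appendix~\ref{sec:prMGF}.

\begin{lemma}\label{lem:mgf}
For fixed $x$ and $\tau$, and $S\sim\mu^{\otimes n}$,
\[
\E\exp\Big(\frac n{8\tau}\Big(\Gamma_{x,\tau}(S)-\frac4{\sqrt n}\Big)\Big)\le1 .
\]
\end{lemma}

Under $P$, the point $U_i$ is independent of $S_i$. So Lemma~\ref{lem:mgf} and \ref{F:DV} give
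\begin{equation}\label{eq:loo}
\E_Q\big[\Gamma_{U_i,2}(S_i)\big]\le\frac4{\sqrt n}+\frac{16\kappa}n .
\end{equation}
For the other term we condition on $\hat W=x$ and split the information among the independent datasets, as in \citep{Bu20}. By Lemma~\ref{lem:mgf} and both parts of \ref{F:DV},
\begin{align*}
\frac1K\sum_i\E_Q\big[\Gamma_{x,t}(S_i)\,\big|\,\hat W=x\big]
&\le\frac4{\sqrt n}+\frac{8t}{nK}\sum_iD_{KL}\big(Q_{S_i|\hat W=x}\,\|\,\mu^{\otimes n}\big)\\
&\le\frac4{\sqrt n}+\frac{8t}{nK}D_{KL}\big(Q_{S_{1:K}|\hat W=x}\,\|\,\mu^{\otimes nK}\big).
\end{align*}
The average of the last divergence over $x$ is $I_Q(S_{1:K};\hat W)+D_{KL}(Q_{S_{1:K}}\|\mu^{\otimes nK})$, which is at most $R+\kappa$ by data processing. If $R>nK$, we use $\Gamma_{x,t}\le t$ instead. In either case, with $p=\min\{1,R/(nK)\}$,
\begin{equation}\label{eq:shared}
\frac1K\sum_i\E_Q\big[\Gamma_{\hat W,t}(S_i)\big]\le\frac4{\sqrt n}+8tp+\frac{16\kappa}n .
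\end{equation}

\paragraph{Step 4: the choice of $\lambda$.} Combining \eqref{eq:decomp}--\eqref{eq:shared} with Lemma~\ref{lem:nonneg},
\[
\E_Q\big[\cE(\Wb)-4\eta\big]\le3(\omega+8tp)+6\epsilon+\frac{32}{\sqrt n}+8\sqrt{\frac{2\kappa}{nK}}+\frac{96\kappa}n .
\]
As $\lambda\to\infty$, the quantity $\omega+8tp$ tends to $16p$. For $p>0$ and $\lambda=\frac18\sqrt{K/p}$, it is at most $8\sqrt{p/K}$. For $\lambda=\beta<\infty$, it is at most $32\beta p/K$. Its infimum is therefore at most $32\Psi(R)$, which proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}}\label{sec:prMinimax}

\begin{proof}
If $K>n$, apply Theorems~\ref{th:tail} and \ref{th:exp} with $\epsilon=0$, and use $\Psi\le1/\sqrt K\le1/\sqrt n$. If $K\le n$, take $\epsilon=1/n$. The unit ball has an $\epsilon$-net with at most $(1+2/\epsilon)^d\le(3n)^d$ points, so $\RD(Q,\epsilon)\le d\log(3n)$ for every $Q$. This proves part i) and the upper bound in part ii).

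The lower bound follows from two lemmas, proved in Appendices~\ref{sec:prTriangle} and \ref{sec:prCode}.

\begin{lemma}\label{lem:triangle}
$\mathcal M(n,K,d,\beta)\ge c/\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:code}
There is a universal constant $C_0$ such that $\mathcal M(n,K,d,\beta)\ge c\,\Psi(d)$ whenever $\Psi(d)>C_0/\sqrt n$.
\end{lemma}

If $\Psi(d)\le C_0/\sqrt n$, Lemma~\ref{lem:triangle} alone gives the claim. Otherwise we average the two bounds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:split}}\label{sec:prSplit}

\begin{proof}
For $K\le N$, let $n=\lfloor N/K\rfloor$, so that $N/2\le nK\le N$, and put $p=D/N$. By Theorem~\ref{th:minimax}, the worst-case risk is, up to a factor $\mathcal O(\log(3N))$,
\[
\sqrt{K/N}+\min\{p,\sqrt{p/K}\}\quad(\beta=\infty),\qquad\qquad\sqrt{K/N}+p/K\quad(\beta=1).
\]
Setting $K=1$ gives the pooled rates. For $\beta=\infty$, the sum $\sqrt{K/N}+p$ is smallest at $K=1$. The sum $\sqrt{K/N}+\sqrt{p/K}$ is at least $2(p/N)^{1/4}$, and this order is attained at $K=\lceil\sqrt D\rceil$. For $\beta=1$, the risk is at least $\max\{N^{-1/2},(p/N)^{1/3}\}$, and this order is attained at $K=\lceil(p^2N)^{1/3}\rceil$.
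\end{proof}

\subsection{Proof of Lemma~\ref{lem:nonneg}}\label{sec:prNonneg}

\begin{proof}
Take $w^*$, $g$ and $\bar g$ from \ref{F:sub}, and set
\[
f(z,w)=\tfrac13\big(\ell(z,w)-\ell(z,w^*)-\ip{g(z)-\bar g}{w-w^*}\big).
\]
This function is convex and $\beta$-smooth in $w$. It is $1$-Lipschitz because $\|g(z)-\bar g\|\le2$, and it satisfies $3\,\E[f(Z,w)]=\cE(w)$. For $w\in\cW$, the subgradient inequality gives $3f(z,w)\ge\ip{\bar g}{w-w^*}\ge0$. Also $f(z,w)\le2$, because $f(z,w^*)=0$.

Let $\hat g_i=\frac1n\sum_jg(Z_{i,j})$ and $G=\frac1K\sum_i\|\hat g_i-\bar g\|$. Then
\begin{equation}\label{eq:identity}
0\le\frac3n\sum_jf(Z_{i,j},W_i)=\hat\cL(S_i,W_i)-\hat\cL(S_i,w^*)-\ip{\hat g_i-\bar g}{W_i-w^*},
\end{equation}
and the average of the right side over $i$ is at most $\eta+2G$.

Finally, $\E_P\|\hat g_i-\bar g\|^2\le1/n$, so $\E_P[G]\le1/\sqrt n$. Changing one sample changes $G$ by at most $2/(nK)$. By \ref{F:DV} and \ref{F:BD}, $\E_Q[G]\le1/\sqrt n+\kappa/\theta+\theta/(2nK)$ for every $\theta>0$. Optimizing over $\theta$ finishes the proof.
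\end{proof}

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{sec:prMGF}

\begin{proof}
We use symmetrization with an offset, as in \citep{LRS15}. Put $\theta=1/(8\tau)$ and $h_j(w)=[a_x(Z_j,w)]_\tau$, and define $h'_j$ in the same way from an independent copy of $S$. By Jensen's inequality,
\[
\E e^{\theta n\Gamma_{x,\tau}(S)}\le\E\exp\Big(\theta\sup_w\sum_j\big(h_j'(w)-2h_j(w)\big)\Big).
\]
Write $h'_j-2h_j=\frac32(h'_j-h_j)-\frac12(h'_j+h_j)$. Exchanging $Z_j$ with its copy according to independent uniform signs $\sigma_j$ preserves the joint law. It turns this expression into
\[
\tfrac12(3\sigma_j-1)h'_j+\tfrac12(-3\sigma_j-1)h_j .
\]
Splitting the supremum and using the convexity of the exponential, we obtain
\[
\E e^{\theta n\Gamma_{x,\tau}(S)}\le\E\exp\Big(\theta\sup_w\sum_j(3\sigma_j-1)h_j(w)\Big).
\]

Now fix $S$. Realize $\sigma_j$ as the sign of a standard Gaussian $\gamma_j$, so that $3\sigma_j=\nu\,\E[\gamma_j|\sigma_j]$ with $\nu=3\sqrt{\pi/2}<4$. Since $0\le h_j\le\tau$, we have $\frac12\theta^2\nu^2h_j^2\le\theta h_j$. By Jensen's inequality and the first part of \ref{F:Wills}, the expectation over the signs is at most
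\[
\E_\gamma\exp\Big(\sup_w\sum_j\Big(\theta\nu\gamma_jh_j(w)-\tfrac12\theta^2\nu^2h_j(w)^2\Big)\Big)
\le\exp\Big(\theta\nu\,\E_\gamma\sup_w\sum_j\gamma_jh_j(w)\Big).
\]
Let $u_j=\nabla\tilde f(Z_j,x)$. Then $\|u_j\|\le1$ and $|h_j(w)-h_j(w')|\le|\ip{u_j}{w-w'}|$. The Sudakov--Fernique inequality bounds the last expected supremum by $\E_\gamma\|\sum_j\gamma_ju_j\|\le\sqrt n$. Hence $\E e^{\theta n\Gamma_{x,\tau}(S)}\le e^{4\theta\sqrt n}$, as claimed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:triangle}}\label{sec:prTriangle}

\begin{proof}
Let $e_1,e_2,e_3$ be unit vectors that sum to zero, and let $\cW$ be their convex hull, an equilateral triangle. Let $\ell(z,w)=\ip zw$ for $\|z\|\le1$. This loss is $\beta$-smooth for every $\beta$. For $a\in\{1,2,3\}$, let $e_a^\perp$ be a unit vector in the plane of the triangle that is orthogonal to $e_a$. Let $\mu_a$ be the law of
\[
Z=\tfrac12\big(-\zeta e_a+\xi e_a^\perp\big),\qquad\xi\text{ uniform on }[-1,1].
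\]
Here $\zeta\in(0,1)$ is defined by $\mathbb P(|\bar\xi|<\sqrt3\,\zeta)=1/3$, where $\bar\xi$ is the mean of $n$ copies of $\xi$. By the central limit theorem, $\sqrt n\,\zeta$ has a positive limit, so $\zeta\ge c/\sqrt n$ for all $n$.

Under $\mu_a$, the empirical risk is $-\zeta/2$ at $e_a$ and $(\zeta\pm\sqrt3\,\bar\xi)/4$ at the other two vertices. The minimizer is almost surely a unique vertex, and it is $e_a$ exactly when $|\bar\xi|<\sqrt3\,\zeta$. By the choice of $\zeta$ and the symmetry of $\bar\xi$, it is uniform on the three vertices. The law of $\phi(W_{1:K})$ therefore does not depend on $a$. The excess risk of $w$ under $\mu_a$ is $\frac\zeta2(1-\ip{e_a}w)$, and its average over $a$ is $\zeta/2$ for every $w$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}\label{sec:prCode}

\begin{proof}
Put $p=\min\{1,d/(nK)\}$, $q=p/1000$, $k=K+1$ and $M=\lceil e^{3qn}\rceil$. The hypothesis implies that both $p$ and $1/\sqrt K$ exceed $C_0/\sqrt n$. Hence
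\begin{equation}\label{eq:large}
d/K\ge pn\ge C_0\sqrt n\ge C_0^2\sqrt K .
\end{equation}
The constant $C_0$ is taken large enough for the three probability estimates below.

\paragraph{Step 1: the problem.} Let $H(x)=\beta x^2/2$ for $0\le x\le1/\beta$ and $H(x)=x-1/(2\beta)$ for $x\ge1/\beta$, with $H(x)=x$ if $\beta=\infty$. Then $H$ is convex and nondecreasing, and $H(x)\ge\frac12\min\{x,\beta x^2\}$.

Let $\cW$ be the unit ball. A data point $z=(v_{0:M},A)$ consists of a codebook $v_0,\dots,v_M\in\cW$ and a mask $A\subseteq[M]$. Define
\[
\ell(z,w)=H\big(\dist(w,\mathcal C_z)\big),\qquad\mathcal C_z=\conv\big(\{v_0\}\cup\{v_j\colon j\in[M]\setminus A\}\big).
\]
This is the distance to $\mathcal C_z$ if $\beta=\infty$, and its Moreau envelope otherwise. So it is convex, $1$-Lipschitz and $\beta$-smooth.

If all its samples share a codebook, a client returns $v_J$, where $J\in[M]$ is the smallest index lying in none of its masks, and $J=0$ if there is no such index. This output has zero empirical risk. On other datasets the client returns any minimizer.

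We choose $\mu$ at random. Draw $y_0,\dots,y_M$ i.i.d.\ from $\mathcal N(0,\mathrm I_d/d)$ and set
\[
v_0=\Pi(-y_0/6),\qquad v_j=\Pi\big((y_j-y_0)/6\big),\quad j\in[M],
\]
where $\Pi$ is the projection onto $\cW$. Under $\mu$, the codebook is this fixed one, and each index belongs to $A$ independently with probability $q$. Since $\cL(v_0)=0$, the excess risk equals the population risk. It suffices to bound $\E[\ell(Z,\phi(W_{1:K}))]$ from below for every rule $\phi$. The expectation is over the codebook, the training masks and the mask $A$ of a test point $Z$. By conditioning on its randomness, we may assume that $\phi$ is deterministic.

\paragraph{Step 2: the clients return distinct codewords.} An index avoids $n$ masks with probability $(1-q)^n\in[e^{-2qn},e^{-qn}]$. So a client has $J=0$ with probability at most $\exp(-Me^{-2qn})\le e^{-qn}$. Two clients choose the same nonzero index with probability at most $e^{-qn}$. By \eqref{eq:large}, the $K$ indices are nonzero and distinct with probability at least $1-K^2e^{-qn}\ge1/2$.

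Condition on such indices. They are independent of $y_{0:M}$ and of $A$, so after relabeling we may assume that $W_i=v_i$ for $i\in[K]$.

\paragraph{Step 3: what the server does not know.} Let $\bar y=\frac1k\sum_{i=0}^Ky_i$. Let $Y$ be the linear map $\alpha\mapsto\sum_{i=0}^K\alpha_iy_i$ on the $K$-dimensional space $\{\alpha\in\R^k\colon\sum_i\alpha_i=0\}$. In an orthonormal basis, $Y$ is a $d\times K$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries. It is independent of $\bar y\sim\mathcal N(0,\mathrm I_d/(dk))$, and it determines $y_i-y_0$ and $y_i-\bar y$ for $0\le i\le K$. The rescaled output of the server can therefore be written as
\[
x\coloneqq6\,\phi(W_{1:K})+y_0=\bar y+\xi,\qquad\text{where $\xi$ is a function of $Y$}.
\]

Let $\mathcal V$ be the range of $Y$. Write $\bar y=\bar y_{\mathcal V}+\rho e$, where $\bar y_{\mathcal V}\in\mathcal V$, $\rho\ge0$, and $e$ is a unit vector orthogonal to $\mathcal V$. Given $(Y,\bar y_{\mathcal V},\rho)$, the vector $e$ is uniform on the unit sphere of $\mathcal V^\perp$. Let $\mathcal G$ be the event that all singular values of $Y$ lie in $[1/2,3/2]$ and
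\[
\|\bar y_{\mathcal V}\|\le\frac1{8\sqrt k},\qquad\rho\ge\frac1{2\sqrt k},\qquad\|\bar y\|\le\frac2{\sqrt k}.
\]
This event is determined by $(Y,\bar y_{\mathcal V},\rho)$. The variables $dk\|\bar y_{\mathcal V}\|^2$, $dk\rho^2$ and $dk\|\bar y\|^2$ are chi-squared with $K$, $d-K$ and $d$ degrees of freedom. By \ref{F:DS}, Chebyshev's inequality and \eqref{eq:large}, $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$ we have $\|y_i\|\le3/2+\sqrt2<3$ for $0\le i\le K$.

\paragraph{Step 4: a separating hyperplane.} Let $B$ consist of $A\cap[K]$ together with the index $0$, which is included independently with probability $q$. Then $b=|B|$ is binomial with parameters $(k,q)$, and given $b$ the set $B$ is uniform. Define
\[
\alpha_i=\frac{\mathbf 1_{\{i\in B\}}-b/k}{8\sqrt b},\qquad0\le i\le K,
\]
with $\alpha=0$ if $b=0$. Then $\sum_i\alpha_i=0$, $\|\alpha\|\le1/8$ and $\E[\alpha|b]=0$.

On $\mathcal G$, let $r=Y(Y^\top Y)^{-1}\alpha\in\mathcal V$. It satisfies $\ip r{y_i-\bar y}=\alpha_i$ for $0\le i\le K$, and $\|r\|\le1/4$. Put
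\[
u=e+r,\qquad h=\ip u{\bar y}-\frac{\sqrt b}{8k}.
\]
Then $\|u\|^2\le2$, and $\ip u{y_i}=\ip u{\bar y}+\alpha_i=h$ for every $i\in[K]\setminus A$. Moreover,
\[
h\ge\rho-\|r\|\,\|\bar y_{\mathcal V}\|-\frac1{8\sqrt k}\ge\frac1{4\sqrt k}.
\]

The vectors $y_j$ with $j>K$ are independent of $(y_{0:K},B)$. Given $(y_{0:K},B)$, on $\mathcal G$, the probability that one of them has $\ip u{y_j}>h$ or $\|y_j\|>3$ is at most
\[
M\big(e^{-d/(64k)}+e^{-2d}\big)\le4\exp\Big(3qn-\frac d{128K}\Big)\le4\exp\Big(-\frac d{256K}\Big)\le\frac12 .
\]
Suppose that none of them does. Then the projection $\Pi$ has no effect on the codebook. The map $w\mapsto6w+y_0$ sends $\mathcal C_Z$ to $\conv(\{0\}\cup\{y_j\colon j\in[M]\setminus A\})$, which lies in the halfspace $\{\ip u\cdot\le h\}$. Consequently,
\[
\dist\big(\phi(W_{1:K}),\mathcal C_Z\big)\ge\frac{(\ip ux-h)_+}{6\|u\|}\ge\frac1{12}\Big(\ip u\xi+\frac{\sqrt b}{8k}\Big)_+ .
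\]

\paragraph{Step 5: removing the server's choice.} The last expression depends only on $(y_{0:K},B)$. Given $(Y,\bar y_{\mathcal V},\rho,b)$, the event $\mathcal G$ and the vector $\xi$ are fixed, while $e$ and $r$ have mean zero. So $\ip u\xi$ has conditional mean zero. Apply Jensen's inequality to the convex function $s\mapsto H(s_+/12)$, and account for the three events of probability at least $1/2$ in Steps 2--4. This gives
\[
\E\big[\ell(Z,\phi(W_{1:K}))\big]\ge\frac18\,\E\Big[H\Big(\frac{\sqrt b}{96k}\Big)\Big]\ge c\,\E\Big[\min\Big\{\frac{\sqrt b}k,\frac{\beta b}{k^2}\Big\}\Big].
\]
Let $b'$ be binomial with parameters $(K,q)$. We have $\E[b\,\varphi(b)]=kq\,\E[\varphi(1+b')]$ for every function $\varphi$, and $\mathbb P(b'\le2kq)\ge1/2$ by Markov's inequality. The last expectation therefore equals
\[
q\,\E\Big[\min\Big\{\frac1{\sqrt{1+b'}},\frac\beta k\Big\}\Big]
\ge\frac12\min\Big\{\frac q{\sqrt{1+2kq}},\frac{\beta q}k\Big\}
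\ge c\min\Big\{p,\sqrt{\frac pK},\frac{\beta p}K\Big\}=c\,\Psi(d).\qedhere
\]
\end{proof}

\end{document}
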